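# When is Shortlisting Policies Easier than Evaluating Them?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy selection (OPS) is often scored by top-$k$ regret: the algorithm names $k$ candidates and is credited with the best of them. Liu, Nagarajan, Patterson and White reduced off-policy evaluation (OPE) to OPS for $k=1$. Their reduction uses two candidates, so it gives nothing for $k\ge2$. We determine how far it can be extended.

For every class of MDPs, top-$k$ OPS with regret $\varepsilon$, over candidates built from $d$ policies of unknown value, is equivalent to making $\Theta(k^{1/d})$ guesses at a policy's value, one of which has error $O(k^{1/d}\varepsilon)$. The equivalence loses only logarithmic factors in sample size. The worst-case hardness of OPE therefore persists until $k$ approaches $2^d$, where it can disappear entirely. In convex classes, a shortlist is worth a factor of $\Theta(k^{2/d})$ in accuracy.

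We also find the optimal sample overhead of the reduction for $k=1$. It is $\Theta(\log\log\frac1\varepsilon)$ with two candidates and $\Theta(\log\log\log\frac1\varepsilon)$ with arbitrarily many.

## 1 Introduction

An offline reinforcement learning pipeline usually trains many policies and must then decide which to keep. It need not keep only one. A shortlist can be passed to a second selection method (Tang and Wiens, 2021) or tested with a small online budget (Konyushkova et al., 2021). Top-$k$ regret is accordingly a standard measure of OPS methods (Paine et al., 2020; Zhang and Jiang, 2021).

The theory has concentrated on $k=1$. Liu et al. (2026) offer a selection algorithm the choice between a target policy and a known reward, and bisect on the reward to find the target's value. This makes OPS as hard as OPE in the worst case. Yet the most consistent method in their experiments begins by shortlisting 10 of 90 candidates. They suggest that top-$k$ selection can work well even when top-1 selection does not.

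Their theorem cannot address this, because an algorithm allowed two answers returns both options. This raises our first question: *how much evaluation does a shortlist require?* Their reduction also pays for a union bound over the steps of the bisection, which raises a second: *is that cost necessary?*

Our first contribution is an equivalence, valid for every class of MDPs, between top-$k$ OPS and a list version of OPE. The effective size of a shortlist is $\kappa=k^{1/d}$, where $d$ is the number of unknown values at stake. It relaxes evaluation in two ways at once: about $\kappa$ guesses are allowed, and the best may be about $\kappa$ times less accurate. Examples show that both relaxations are real.

Our second contribution is a matching pair of bounds on the cost of the reduction for $k=1$, for every number of candidates. The overhead of Liu et al. is optimal for two candidates. Larger candidate sets reduce it exponentially but cannot remove it.

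## 2 Background

We consider finite MDPs with $A$ actions, horizon $H$ and returns in $[0,1]$. A *base problem* consists of a target policy $\pi$ and an arbitrary set $\mathcal I$ of instances $I=(M,\pi_b)$, each an MDP with a behavior policy. The instances share their states, actions and horizon, and their rewards lie in a common finite set. We write $J(I)$ for the value of $\pi$ in $M$. Data are independent episodes of $\pi_b$.

Algorithms know $\mathcal I$, may randomize, and have unlimited computation. Assumptions such as coverage or realizability are expressed through the choice of $\mathcal I$.

Our running example is the chain of Xiao et al. (2022), which we call $\mathrm{Lock}(V)$. The behavior policy is uniform. The target follows one designated sequence of $H$ actions and receives a Bernoulli reward with unknown mean $J\in V$. Every other sequence earns zero. With probability at least $1-nA^{-H}$, none of $n$ episodes follows the designated sequence, and on that event the data carry no information about $J$.

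Throughout, $[N]=\{1,\dots,N\}$, $\log$ has base two, $0<\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$. The letter $C$ denotes absolute constants. An omitted failure probability is $1/4$.

## 3 On the Sample Complexity of Top-$k$ OPS

We begin with the evaluation problem that will match top-$k$ selection.

**Definition 1 (List OPE).** An algorithm is $(a,\gamma,\delta)$-sound if it outputs at most $a$ numbers and, for every $I\in\mathcal I$, with probability at least $1-\delta$ one of them is within $\gamma$ of $J(I)$. The least number of episodes for which such an algorithm exists is $N_{\rm OPE}(a,\gamma,\delta)$.

Ordinary OPE is the case $a=1$. For selection, we take $d$ copies of the construction used by Liu et al., which originates in Wang et al. (2021).

**Definition 2 ($d$-fork).** Let $I_1,\dots,I_d\in\mathcal I$. An episode first moves to a uniformly random context $t\in[d]$. There the agent can exit with reward 0, exit with reward 1, or enter the MDP of $I_t$. A candidate policy randomizes among these actions and follows $\pi$ after entering. Its value is
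$$\frac1d\sum_{t=1}^d\big(c_t+\lambda_tJ(I_t)\big),\qquad c_t,\lambda_t\ge0,\quad c_t+\lambda_t\le1 .$$
The data are $n$ episodes from each $I_t$, all independent.

The instance of Liu et al. corresponds to $d=1$ and the two candidates $(c,\lambda)=(r,0)$ and $(0,1)$. We count episodes per context. These data can simulate $n$ episodes with random contexts, so our lower bounds hold under that sampling scheme too.

**Definition 3 (Top-$k$ OPS).** An algorithm receives the data and a finite candidate set $\Pi$, and outputs at most $k$ members of $\Pi$. It is $(\varepsilon,\delta)$-sound if, for every $d$-fork and every $\Pi$, with probability at least $1-\delta$ some output is within $\varepsilon$ of the best value in $\Pi$. The least $n$ for which such an algorithm exists is $N_{k,d}(\varepsilon,\delta)$. We set $\kappa=k^{1/d}$.

A lower bound on $N_{k,d}$ applies to every OPS problem that contains these forks. An upper bound limits what any reduction based on them can prove. All proofs are in Appendix B.

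### 3.1 List OPE as a Subroutine for Top-$k$ OPS

Given $a$ guesses of accuracy $\gamma$ in each context, we could list the best candidate for each of the $a^d$ combinations. This has regret $\gamma$. Enlarging the shortlist by a constant factor per context divides the regret by a further factor of order $a$.

**Theorem 1 (Upper bound).** For every base problem and all positive integers $a,d$ and $k\ge(14a)^d$,
$$N_{k,d}\big(\gamma/(4a),\ \delta\big)\le N_{\rm OPE}(a,\gamma,\delta/d).$$

The best value in $\Pi$ is a convex function of the unknown values, and its slopes are bounded. It therefore cannot be strongly curved near all $a^d$ combinations at once. The proof turns this into a volume bound that does not depend on $|\Pi|$.

### 3.2 Top-$k$ OPS is not Easier than List OPE

Our main result is the converse. Part (i) keeps the sample overhead polylogarithmic, and part (ii) gives the sharp number of guesses.

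**Theorem 2 (Lower bound).** Take any base problem, let $n=N_{k,d}(\varepsilon,\delta)$, and let $\delta'\in(0,1)$.

(i) If $\delta\le1/2$, there is an integer $N\le2200\kappa$ such that
$$N_{\rm OPE}(N,\ 18N\varepsilon,\ \delta')\le nL\,\big\lceil6\ln(2N)\ln(L/\delta')\big\rceil .$$

(ii) If $k\le(1-\delta)\big((a+1)e^{-\eta}\big)^d$ for an integer $a\ge1$ and some $\eta\in(0,1]$, then
$$N_{\rm OPE}\Big(a,\ \frac{72(a+1)\varepsilon}{\eta^2},\ \delta'\Big)\le n\Big\lceil\frac{12(a+1)}{\eta^2}\Big(a\ln\frac1\varepsilon+\ln\frac1{\delta'}\Big)\Big\rceil .$$

The proof has three steps.

1. We design candidates so that any good one nearly identifies which of several intervals contains the value in each context.
2. Under any product prior, a list of $k$ answers for $d$ contexts leaves only about $\kappa$ possibilities per context. The minimax theorem turns this into a guarantee for every single instance.
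3. We use that guarantee to discard intervals.

Combining the two theorems gives the equivalence
$$\frac{N_{\rm OPE}(C\kappa,\ C\kappa\varepsilon)}{CL^3}\ \le\ N_{k,d}(\varepsilon)\ \le\ N_{\rm OPE}\Big(\Big\lceil\frac\kappa{28}\Big\rceil,\ \frac{\kappa\varepsilon}{14},\ \frac1{4d}\Big).\tag{1}$$
The failure probability $1/(4d)$ can be obtained from $1/4$ with $O(\log 2d)$ repetitions, at most doubling the number of guesses and the error.

Both relaxations of OPE are needed. Selection can require no data while a more demanding list evaluation requires exponentially many episodes.

**Proposition 1 (Tightness).**

(i) For $\mathrm{Lock}(\{0,\frac1a,\dots,1\})$ and $k\ge(1-\delta)(a+1)^d$, we have $N_{k,d}(\varepsilon,\delta)=0$. However, $N_{\rm OPE}(a,\gamma,\frac1{2a+2})\ge A^H/2$ for every $\gamma<\frac1{2a}$.

(ii) For $\mathrm{Lock}([0,\Delta])$ with $\Delta=\kappa^2\varepsilon/196\le1$, we have $N_{k,d}(\varepsilon)=0$. However, $N_{\rm OPE}(a,\gamma)\ge A^H/2$ whenever $a\gamma\le\Delta/4$.

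### 3.3 Implication: When Shortlists Help

Setting $a=1$ in Theorem 2(ii) and Proposition 1(i) locates the point where the conclusion of Liu et al. stops holding.

**Corollary 1 (Threshold at $2^d$).** Let $\eta\in(0,1]$. If $k\le(1-\delta)(2e^{-\eta})^d$, then every base problem satisfies
$$N_{k,d}(\varepsilon,\delta)\ge\frac{N_{\rm OPE}(1,\ 144\varepsilon/\eta^2)}{\lceil24\eta^{-2}\ln(4/\varepsilon)\rceil}.$$
If $k\ge(1-\delta)2^d$, there is a base problem with $N_{k,d}(\varepsilon,\delta)=0$ and $N_{\rm OPE}(1,\gamma)\ge A^H/2$ for all $\gamma<1/2$.

An OPE lower bound for any base problem thus transfers to top-$k$ OPS using only $O(\log 2k)$ copies of the state space and two extra steps.

The second half of the corollary uses a gap in the set of possible values. Call a base problem *convex* if the set of pairs (law of one episode, $J(I)$) is convex. An example is a known behavior policy and known dynamics, with one terminal Bernoulli reward whose mean function ranges over a convex set.

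**Corollary 2 (Convex problems).** For every convex base problem,
$$\frac{N_{\rm OPE}(1,\ Ck^{2/d}\varepsilon)}{CL^4}\ \le\ N_{k,d}(\varepsilon)\ \le\ N_{\rm OPE}\Big(1,\ \frac{k^{2/d}\varepsilon}{392},\ \frac1{4d}\Big).$$

When OPE at accuracy $\gamma$ needs a number of episodes proportional to $\gamma^{-2}$, a shortlist therefore saves a factor of $k^{4/d}$, up to logarithms.

## 4 The Price of Reducing OPE to OPS

We now return to the setting of Liu et al., $k=d=1$, where logarithmic factors are the remaining issue.

### 4.1 Matching Bounds

Let $N^K_{\rm OPS}(\varepsilon)$ be $N_{1,1}(\varepsilon)$ with candidate sets restricted to size at most $K$, where $2\le K\le\infty$. Define
$$m_K=\frac{L}{\log K}+\log L .$$

**Theorem 3 (Optimal overhead).**

(i) Every base problem satisfies $N_{\rm OPE}(1,32\varepsilon)\le C\log(2m_K)\,N^K_{\rm OPS}(\varepsilon)$.

(ii) For every $c\ge1$ there is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $K$, some base problem has
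$$N^K_{\rm OPS}(\varepsilon)\le3\qquad\text{and}\qquad N_{\rm OPE}(1,c\varepsilon)\ge\tfrac12\log m_K-1 .$$

For (i), one query with enough candidates shrinks an interval of length $\ell$ to length $O(\sqrt{\varepsilon\ell})$.

For (ii), each episode hides some blocks of the binary expansion of $J$ but shows a hash of every block. An evaluator needs all the blocks. A selector can use the candidate set to recover from the hashes all but one of the blocks it needs.

### 4.2 Comparison to the Existing Reduction

Theorem 2 of Liu et al. divides the failure probability by about $L$. By majority vote, this costs a factor of $O(\log L)$ in episodes. Table 1 places their bound among ours.

**Table 1.** What a sound selection algorithm implies about evaluation.

| Selection problem | Guesses | Accuracy | Sample overhead |
|---|---|---|---|
| Top-1, two candidates (Liu et al.) | 1 | $O(\varepsilon)$ | $O(\log\log\frac1\varepsilon)$, optimal by Theorem 3 |
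| Top-1, any number of candidates | 1 | $O(\varepsilon)$ | $\Theta(\log\log\log\frac1\varepsilon)$ |
| Top-$k$, $k\le\frac34(1.9)^d$ | 1 | $O(\varepsilon)$ | $O(\log\frac1\varepsilon)$ |
| Top-$k$, any $k$ | $O(k^{1/d})$ | $O(k^{1/d}\varepsilon)$ | $\mathrm{polylog}\frac1\varepsilon$ |
| Top-$k$, convex problem | 1 | $O(k^{2/d}\varepsilon)$ | $\mathrm{polylog}\frac1\varepsilon$ |

## 5 Conclusion

Shortlisting is equivalent to a relaxed form of evaluation, and $k^{1/d}$ measures the relaxation. A shortlist can help greatly when few unknown values separate the candidates. With a sufficiently large multiple of $\log k$ unknown values, the worst-case hardness of OPE returns.

Two questions remain. The minimax step in Theorem 2 is not constructive, and we do not know a computationally efficient reduction for general $d$. We have also determined the exact logarithmic overhead only for $k=d=1$.

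## Appendix A. Related Work

The closest result is the reduction of Liu et al. (2026). Yang et al. (2022) optimize top-$k$ scores under a Bayesian posterior, and recent tournament methods give guarantees for selecting a single candidate (van der Laan et al., 2026). The lower bounds of Foster et al. (2022) and Jia et al. (2024) use realizable classes of two value functions, so two answers evade them as stated. We know of no earlier characterization of the sample complexity of top-$k$ OPS.

Several ingredients come from other areas. Our candidate sets discretize the elicitation mechanism of Becker, DeGroot and Marschak (1964). The exponent $2/d$ is classical in polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975). Choosing a shortlist without data is closely related to the regret-minimizing sets of Nanongkai et al. (2010). Lemma 1 extends the classical argument, in the parametrization of Minty (1962), to products of disconnected sets.

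Asking what a short list of answers to several instances implies about one instance is in the spirit of Ambainis et al. (2001). Turning a weak predictor into a list by voting appears in multiclass boosting (Brukhim et al., 2023). The passage from lists to point estimates in Corollary 2 follows the method of Donoho and Liu (1991).

## Appendix B. Technical Details

### B.1 Proof of Theorem 1

**Lemma 1.** Let each $U_t\subset\mathbb R$ be a nonempty union of at most $a$ intervals of length $2\gamma$. Consider a finite family of functions $x\mapsto\frac1d\sum_t(c_t+\lambda_tx_t)$ with $\lambda\in[0,1]^d$. There is a subfamily of size at most $(14a)^d$ whose maximum is within $\gamma/(4a)$ of the full maximum on all of $\prod_tU_t$.

*Proof.* Substitute $x=\gamma y$ and multiply the functions by $ad/\gamma$. Their slopes now lie in $[0,a]^d$. Let $F$ be their maximum, and let $V_t=U_t/\gamma$, a union of at most $a$ intervals of length 2.

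For each $y\in\prod_tV_t$, choose a function $\ell_y$ that attains $F(y)$. Let $g(y)$ be its slope and put $z(y)=y+g(y)$. For every unit lattice cube that contains some $z(y)$, keep one corresponding $\ell_y$.

Suppose $z(y)$ and $z(y')$ lie in the same cube. Since $\ell_y(y')\le\ell_{y'}(y')$,
$$F(y)-\ell_{y'}(y)\le\langle g(y)-g(y'),\,y-y'\rangle\le\tfrac14\|z(y)-z(y')\|_2^2\le d/4 .$$
In the original units this is $\gamma/(4a)$.

It remains to count the occupied cubes. The proximal map
$$P(z)=\arg\min_y\big\{F(y)+\tfrac12\|y-z\|_2^2\big\}$$
is 1-Lipschitz. It satisfies $P(z(y))=y$, because $g(y)$ is a subgradient of $F$ at $y$. Define
$$w_t(s)=e^{-\operatorname{dist}(s,V_t)},\qquad w(y)=\prod_tw_t(y_t).$$
Then $w_t\le1$ and $\int w_t\le4a$.

If $z$ shares a cube with $z(y)$, then $\|P(z)-y\|_1\le\sqrt d\,\|z-z(y)\|_2\le d$, so $w(P(z))\ge e^{-d}$. The number of occupied cubes is therefore at most $e^d\int w(P(z))\,dz$.

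To bound this integral, first let $F$ be any smooth convex function with gradient in $[0,a]^d$. Then $y\mapsto y+\nabla F(y)$ is a diffeomorphism of $\mathbb R^d$ with inverse $P$. Changing variables and expanding in principal minors gives
$$\int w(P(z))\,dz=\int w\,\det(\mathrm{Id}+\nabla^2F)\,dy=\sum_{S\subseteq[d]}\int w\,\det(\nabla_S^2F)\,dy .$$
Fix the coordinates outside $S$. By convexity, $y_S\mapsto\nabla_SF$ is injective on the set where its Jacobian is nonsingular. Its image lies in $[0,a]^S$, so $\int\det(\nabla_S^2F)\,dy_S\le a^{|S|}$. The term for $S$ is thus at most $a^{|S|}(4a)^{d-|S|}$, and the sum is at most $(5a)^d$.

Our $F$ is the uniform limit of the smooth convex functions $\beta^{-1}\ln\sum_\ell e^{\beta\ell}$ as $\beta\to\infty$, and their gradients lie in $[0,a]^d$. Their proximal maps converge pointwise to $P$, by strong convexity of the objective. Fatou's lemma gives the same bound for $F$. Finally, $(5ea)^d\le(14a)^d$. ∎

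To prove the theorem, run list OPE in each context and let $U_t$ be the $\gamma$-neighborhood of its guesses. With probability at least $1-\delta$, we have $J(I_t)\in U_t$ for all $t$. Output the subfamily given by Lemma 1. ∎

### B.2 Proof of Theorem 2

Assume $n<\infty$. We use the following Chernoff bound. If $r$ i.i.d. variables in $[0,B]$ have mean $\mu\ge x$, their average is at most $x$ with probability at most
$$\exp\big(-r(\mu-x)^2/(2B\mu)\big).\tag{2}$$
This expression decreases in $\mu$.

Given thresholds $x_1\le\dots\le x_{N-1}$ in $[0,1]$, their *ladder* is the following set of $N$ policies for one context. Policy $j\in[N]$ draws $l$ uniformly from $[N-1]$. It enters if $l<j$, and otherwise exits with mean reward $x_l$.

For any value $J$, some policy in the ladder obtains $\max(J,x_l)$ for every $l$. The regret of policy $j$ is therefore
$$\frac1{N-1}\Big(\sum_{l<j}(x_l-J)_++\sum_{l\ge j}(J-x_l)_+\Big).\tag{3}$$

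**Lemma 2.** Let $\theta\in(0,1/2]$ and $\kappa_\theta=\kappa e^{3\sqrt\theta}$. Let $W$ be a family of $N\ge2$ intervals in $[0,1]$, numbered from left to right, with gaps of at least $2N\varepsilon/\theta$ between them. Let $\mathcal I_W$ be the set of instances whose value lies in one of these intervals, and let $i(I)$ be the index of that interval.

There are maps $Q,Q'$ from datasets of $n$ episodes to distributions on $[N]$ such that, for every $I\in\mathcal I_W$:

(a) $\mathbb E_I\,Q(i(I)\mid D)\ge(1-\delta)^{1/d}/\kappa_\theta$.

(b) All entries of $Q'$ are at least $1/(2N)$, and if $N\ge\kappa_\theta$ then
$$\mathbb E_I\ln\big(2NQ'(i(I)\mid D)\big)\ge(1-\delta)\ln(N/\kappa_\theta)-\ln2 .$$

*Proof.* **From a shortlist to a list of indices.** Take the ladder whose thresholds are the midpoints of the gaps. Let $\Pi$ contain all $N^d$ ways of choosing one ladder policy per context.

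Suppose $I_1,\dots,I_d\in\mathcal I_W$ have index vector $\mathbf i$. By (3), candidate $\mathbf j\in[N]^d$ has regret at least $\varepsilon\|\mathbf i-\mathbf j\|_1/(\theta d)$. An $\varepsilon$-optimal candidate thus has $\|\mathbf i-\mathbf j\|_1\le\theta d$. The number of integer vectors with $\ell_1$ norm at most $\theta d$ is at most
$$\sum_{v\in\mathbb Z^d}\theta^{\|v\|_1-\theta d}=\Big(\theta^{-\theta}\,\frac{1+\theta}{1-\theta}\Big)^d\le e^{3d\sqrt\theta}.$$
Here we used $\theta\ln\frac1\theta\le\sqrt\theta$ and $\ln\frac{1+\theta}{1-\theta}\le2\sqrt\theta$ on $(0,1/2]$.

Run the sound top-$k$ algorithm and take the union of these $\ell_1$ balls around its outputs. This gives a set $\Lambda$ of size at most $\kappa_\theta^d$ that contains $\mathbf i$ with probability at least $1-\delta$.

**From $d$ contexts to one.** Draw $I_1,\dots,I_d$ independently from a finitely supported prior on $\mathcal I_W$. Let $p(\cdot\mid D)$ be the posterior of the index in one context. Given all the data and the algorithm's random seed, $\Lambda$ is fixed and the posterior of $\mathbf i$ is a product. Hence
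$$1-\delta\le\kappa_\theta^d\,\big(\mathbb E\max_jp(j\mid D)\big)^d .$$
The point mass on a posterior mode therefore satisfies (a) on average over the prior.

Now suppose $N\ge\kappa_\theta$, and let $h=-\mathbb E\ln p(i\mid D)$ be the conditional entropy of one index. Conditioning on whether $\mathbf i\in\Lambda$, as in Fano's inequality, gives
$$dh\le\ln2+(1-\delta)\,d\ln\kappa_\theta+\delta\,d\ln N .$$
The choice $Q'=(p+1/N)/2$ has $\mathbb E\ln(2NQ'(i\mid D))\ge\ln N-h$. It therefore satisfies (b) on average over the prior.

**Removing the prior.** There are finitely many datasets, so in each part the admissible maps form a compact convex set. Each payoff is continuous and concave in the map. For any finite subset of $\mathcal I_W$, the minimax theorem gives one map that meets the bound on every member. The maps that meet the bound on a given instance form a closed set. By compactness, one map works for all of $\mathcal I_W$. ∎

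**Proof of (i).** Let $\theta=1/9$, and let $N$ be the power of two in $[e^7\kappa,2e^7\kappa)$. Then $\kappa_\theta=e\kappa$, and the bound in Lemma 2(b) is at least $3-\ln2>2.3$.

Consider $N$ intervals with gaps of at least $18N\varepsilon$. We *prune* them using $r$ independent batches $D_1,\dots,D_r$ of $n$ episodes, keeping interval $j$ if
$$Y_j:=\frac1r\sum_{s=1}^r\ln\big(2NQ'(j\mid D_s)\big)\ge\ln4 .$$
By Jensen's inequality, $\sum_je^{Y_j}\le2N$ for all data. At most $N/2$ intervals are therefore kept.

The summands lie in $[0,\ln 2N]$. By (2), an interval containing $J(I)$ is discarded with probability at most $\exp(-r/(6\ln2N))$. For $r=\lceil6\ln(2N)\ln(L/\delta')\rceil$ this is at most $\delta'/L$.

We maintain $N$ closed dyadic cells of equal width, starting with those of width $1/N$. While the width is at least $36N\varepsilon$, we halve every cell. The left halves form a family with the required gaps, and so do the right halves. We prune both families using $r$ fresh batches. At most $N$ halves remain, and we add arbitrary cells of the new width to restore the count to $N$.

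There are at most $L$ rounds. With probability at least $1-\delta'$, a cell containing $J(I)$ survives all of them. Its midpoint is within $18N\varepsilon$ of $J(I)$, so we output the $N$ final midpoints. ∎

**Proof of (ii).** Let $N=a+1$, $\theta=\eta^2/36$ and $g=2N\varepsilon/\theta=72N\varepsilon/\eta^2$. By the hypothesis on $k$, the bound in Lemma 2(a) is at least $e^{\eta/2}/N\ge(1+\eta/2)/N$.

Cut $[0,1]$ into consecutive cells of width $g$, the last possibly shorter. There are at most $1/\varepsilon$ cells. Draw $r$ batches once. For every family $W$ of $N$ pairwise nonadjacent cells, average its map $Q$ over the batches and mark one cell with the smallest average. That average is at most $1/N$.

Fix a cell containing $J(I)$. By (2), a given family marks it with probability at most $\exp(-r\eta^2/(12N))$. It belongs to at most $\varepsilon^{-a}$ families. With $r$ equal to the factor in the theorem, it remains unmarked with probability at least $1-\delta'$.

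The unmarked cells include no $a+1$ pairwise nonadjacent ones. Working greedily from the left, we can cover them with at most $a$ intervals of length $2g$. We output the midpoints of these intervals. ∎

### B.3 Proofs of (1), Proposition 1 and Corollary 2

**Inequality (1).** The left inequality follows from Theorem 2(i) when $\kappa\le1/\varepsilon$. Otherwise its left side is zero.

For the right inequality with $\kappa\ge14$, apply Theorem 1 with $a=\lfloor\kappa/14\rfloor\ge\lceil\kappa/28\rceil$ and $\gamma=\kappa\varepsilon/14$. With $\kappa<14$, we have one estimate $\hat J_t$ of accuracy $\varepsilon$ per context, and we output the candidate that is best at $\hat J$. If its slope vector is $\hat\lambda$ and that of the best candidate is $\lambda$, its regret is at most
$$\frac1d\sum_t(\lambda_t-\hat\lambda_t)\big(J(I_t)-\hat J_t\big)\le\varepsilon .$$

To reduce the failure probability of list OPE, run it $r$ times. Consider the points that are within $\gamma$ of a guess in more than half of the runs. By Hoeffding's inequality, they include $J(I)$ except with probability $e^{-r/8}$. Output a maximal subset of them with pairwise distances greater than $2\gamma$. Each run covers at most $a$ points of this subset, so it has fewer than $2a$ points. By maximality its accuracy is $2\gamma$. ∎

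**Proposition 1.** (i) Choose $\min\{k,(a+1)^d\}$ of the $(a+1)^d$ possible value vectors uniformly at random, and list a best candidate for each. The true vector is chosen with probability at least $1-\delta$.

For evaluation, $a$ guesses of accuracy below $1/(2a)$ miss at least one of the $a+1$ values. Under the uniform prior, the failure probability is at least $(1-nA^{-H})/(a+1)$. This exceeds $1/(2a+2)$ when $n<A^H/2$.

(ii) The interval $[0,\Delta]$ is covered by $\lceil\kappa/28\rceil$ fixed guesses of accuracy $\kappa\varepsilon/14$, so (1) gives $N_{k,d}(\varepsilon)=0$. If $a\gamma\le\Delta/4$, any $a$ guesses cover at most half of the interval. Under the uniform prior, the failure probability is at least $(1-nA^{-H})/2$, which exceeds $1/4$ when $n<A^H/2$. ∎

**Corollary 2.** One estimate of accuracy $a\gamma$ can be split into $a$ guesses of accuracy $\gamma$. With (1), this proves the upper bound.

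For the lower bound, write $h^2(P,P')=1-\sum\sqrt{PP'}$. We use the following theorem of Le Cam (1973) and Birgé (1984). Suppose two convex sets of distributions on a finite set have $h^2\ge b$ for every pair with one member from each. Then some test on $n'$ i.i.d. samples has error probability at most $e^{-n'b}$ under every distribution in either set.

Suppose list OPE is $(a,\gamma,1/4)$-sound with $n\ge1$ episodes. Consider two instances with values $J_0,J_1$ and episode laws satisfying $h^2(P_0,P_1)\le1/(32n)$. By convexity, every point $(P_s,J_s)$ of the segment between them comes from an instance, and $h^2(P_0,P_s)\le1/(32n)$. Hence
$$\mathrm{TV}(P_0^n,P_s^n)\le\sqrt{2n\,h^2(P_0,P_s)}\le1/4 .$$
Under $P_0^n$, the guesses thus cover each $J_s$ with probability at least $1/2$. They cover a set of length at most $2a\gamma$, so integrating over $s$ gives $|J_1-J_0|\le4a\gamma$. If $n=0$, this holds for all pairs of instances and no data are needed.

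Put $\Delta=5a\gamma$. For each integer $0\le j\le1/\Delta$, the laws with $J\le j\Delta$ and those with $J\ge(j+1)\Delta$ form convex sets separated by $h^2\ge1/(32n)$. Run all the corresponding tests on the same $\lceil32n\ln(4+4/\Delta)\rceil$ episodes.

With probability at least $3/4$, every test whose hypotheses include the true instance is correct. Then $\Delta$ times the number of tests choosing the upper hypothesis is within $\Delta$ of $J(I)$. Apply this with the values $a=C\kappa$ and $\gamma=C\kappa\varepsilon$ from (1). ∎

### B.4 Proof of Theorem 3

**Proof of (i).** A *window of scale* $u$ is a nonempty set $[ju,(j+4)u]\cap[0,1]$ with $j\in\mathbb Z$. Every subinterval of $[0,1]$ of length at most $3u$ lies in a window, and every point lies in at most five windows.

Set $u_0=1/4$. While $u_i\ge16\varepsilon$, define
$$N_i=\min\Big\{K,\Big\lfloor\sqrt{u_i/(4\varepsilon)}\Big\rfloor\Big\}\ge2,\qquad u_{i+1}=\frac{3u_i}{2N_i}.$$
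If $N_i=K$, the scale shrinks by a factor of at least $K^{1/3}$. Otherwise $y=u_i/\varepsilon$ is replaced by at most $\min\{6\sqrt y,\,3y/4\}$. There are therefore $R=O(L/\log K+\log L)=O(m_K)$ rounds.

Start with the window $[0,1]$. In round $i$, cut the current window into $N_i$ equal pieces and form the ladder of the cut points. Suppose $J(I)$ is in the window. By (3), if policy $j$ is $\varepsilon$-optimal then $J(I)$ is within $N_i\varepsilon$ of piece $j$. Call any index whose piece is that close to $J(I)$ *good*. The good indices are consecutive.

Run the selection algorithm on an odd number $r$ of independent batches, and take the median index. For a fixed window containing $J(I)$, the median is good except with probability $e^{-r/8}$. The $N_i\varepsilon$-neighborhood of the chosen piece has length at most
$$4u_i/N_i+2N_i\varepsilon\le3u_{i+1}.$$
Move to a window of scale $u_{i+1}$ that contains the part of this neighborhood in $[0,1]$.

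We reuse the same $r$ batches in every round. The scales are deterministic, so the windows containing $J(I)$ form a set of size at most $5R$ that does not depend on the data. A union bound over this set shows that $r=O(\log2m_K)$ suffices. The final window has length below $64\varepsilon$, and we output its midpoint. ∎

**Proof of (ii).** *Construction.* Let
$$T=\Big\lfloor\sqrt{\max\{L/\log K,\ \log L\}}\Big\rfloor,\qquad n_0=\lfloor\log T\rfloor .$$
Put $W_0=0$ and, for $t=1,\dots,T$,
$$h_t=\min\{K,\,3c\,2^{W_{t-1}}\},\quad r_t=\lceil\log(10Th_t)\rceil,\quad w_t=n_0r_t+2,\quad W_t=W_{t-1}+w_t .$$
An instance is a sequence of blocks $b_t\in\mathbb F_2^{w_t}$. Reading each block as a binary integer, its value is
$$J=3c\varepsilon\sum_{t=1}^T2^{W_{t-1}}b_t .$$

At the initial state, the target policy takes one action and receives a Bernoulli$(J)$ reward. The behavior policy takes another, receives zero, and moves to a state that displays a random report. For each $t$ independently, the report contains a uniformly random matrix $G_t\in\mathbb F_2^{r_t\times w_t}$ and the hash $G_tb_t$. With probability $1/2$, it also shows $b_t$ itself.

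We check that $J\le1$ for small $\varepsilon$. Note that $T\to\infty$ as $\varepsilon\to0$, uniformly in $K$.

- If $L/\log K\ge\log L$, then $w_t=O(\log K\log^2T)$ and $T^2\log K\le L$. Hence $W_T=O(L\log^2T/T)=o(L)$.
- Otherwise $T\le\sqrt{\log L}$. The quantity $Z_t=W_t+\log(60cT)$ satisfies $r_t\le Z_{t-1}$, so $Z_t\le(n_0+2)Z_{t-1}$. Hence $W_T\le(n_0+2)^TZ_0=L^{o(1)}$.

In both cases $J\le3c\,2^{W_T-L}\le1$.

*Evaluation is hard.* Draw the blocks independently and uniformly, and take $n\le n_0$ episodes. Each block is never shown with probability $2^{-n}\ge1/T$, independently of the others. With probability at least $1-1/e$, some block is therefore never shown.

Given the data, that block is uniform on the solutions of at most $n_0r_t$ linear equations in $n_0r_t+2$ unknowns. There are at least four solutions. Distinct instances have values at least $3c\varepsilon$ apart, so any estimate misses by more than $c\varepsilon$ with probability at least $\frac34(1-1/e)>\frac14$. For small $\varepsilon$ we have $T\ge\sqrt{m_K}/2$, and thus
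$$N_{\rm OPE}(1,c\varepsilon)\ge n_0+1\ge\log T\ge\tfrac12\log m_K-1 .$$

*Selection is easy.* Fix $\Pi$ with $|\Pi|\le K$. A *cell of height* $t$ is the smallest interval containing all values with given blocks $b_{t+1},\dots,b_T$. Cells of height $t$ are disjoint and have length below $3c\varepsilon2^{W_t}$. For $t\ge1$, the children of such a cell are indexed by $b_t$.

Call a cell *easy* if one candidate is $\varepsilon$-optimal throughout it, and *hard* otherwise. Cells of height zero are single points, so they are easy.

Let $\lambda(x)$ be the slope of a best candidate at value $x$. This function is nondecreasing, lies in $[0,1]$ and takes at most $K$ values. On a cell $[x,x']$, the candidate that is best at $x$ has regret at most $(\lambda(x')-\lambda(x))(x'-x)$. Across a hard cell of height $t-1$, the slope must therefore rise by more than $1/(3c\,2^{W_{t-1}})$. Hence there are at most $h_t$ hard cells of that height.

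The selector uses three episodes and descends from the cell of height $T$. At a hard cell of height $t$, it moves to the child indexed by $b_t$ if some episode shows that block. Otherwise it moves to a hard child whose index matches the first episode's hash, and gives up if there is none. At an easy cell, it outputs a candidate that is $\varepsilon$-optimal on the whole cell.

Consider the true path down to its first easy cell. This path depends only on the instance and $\Pi$. The selector can leave it in only two ways.

- The block for the last step is not shown. This has probability $1/8$.
- A wrong hard child of a cell on the path matches the hash. This has probability at most $\sum_th_t2^{-r_t}\le1/10$.

The total is below $1/4$, so $N^K_{\rm OPS}(\varepsilon)\le3$. ∎
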